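\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{I_d}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hp}{\hat p}
\newcommand{\hq}{\hat q}

\title{Short Proofs of First-Order Stationarity for Reverse Diffusions}
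\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Jiang and Wang recently bounded the time-averaged relative Fisher divergence of discretized overdamped and critically damped reverse diffusions. We give short, self-contained proofs of both bounds under weaker hypotheses. First, in the overdamped case we absorb the discretization error into the Fisher divergence itself. This removes the entropy bootstrap, the sub-Gaussian assumption on the data, and the restriction on the horizon. Second, in the critically damped case we replace their time-dependent metric and its matrix certificate by a comparison of one Riemann sum with its integral. This also permits steps of order $1/\Lambda$ instead of $1/\Lambda^2$, where $\Lambda$ is the smoothness constant.
\end{abstract}

\section{Introduction}

A diffusion model produces samples by running a noising process backward, with a drift built from the scores of the noisy marginals. In practice the sampler starts from the wrong law and moves in discrete steps. The resulting error can be measured by the \emph{relative Fisher divergence}
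\[
 \F(p\,\|\,q)=\E_p\|\nabla\log(p/q)\|^2,
\]
which is to relative entropy what the squared gradient is to an objective function.

\citet{cjw}, henceforth CJW, showed that the frozen-score exponential integrator keeps this divergence small on average over time. Their main result has an overdamped case (their Theorem~4.5) and a critically damped case (their Theorem~5.5), each with a long proof of its own. We prove both in full. After one shared lemma, each proof takes a little over a page. Table~\ref{tab:compare} lists the steps that are replaced.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.51\textwidth}p{0.41\textwidth}}
\toprule
Step in CJW & Replacement\\
\midrule
Score perturbation by concentration of the posterior about its mode (App.~C.2) & Two derivatives of a Gaussian kernel (Lemma~\ref{lem:score})\\[3pt]
Exponential moments, Gibbs inequality and entropy bootstrap (App.~C.3--C.5) & One integration by parts, \eqref{eq:dual}\\[3pt]
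Lyapunov functional with a moving metric, its construction and its certificate (App.~D.4--D.6) & A Riemann sum is at most twice its integral, plus an initial term, \eqref{eq:riemann}\\
\bottomrule
\end{tabular}
\caption{What the present proofs replace.}
\label{tab:compare}
\end{table}

\paragraph{Why are shorter proofs possible?}
In the overdamped case, CJW estimate the temporal and spatial variation of the score separately. Each estimate contains the position $\|X_t\|$, so moments of the sampler must be controlled. These two contributions cancel when scores are compared along the linear flow $x\mapsto e^\tau x$. What remains is the size of the score, and the Fisher divergence controls that.

In the critically damped case, a step consists of a deterministic kick and a linear diffusion. CJW pay for each kick within its own step, using a metric that changes along the step. We add up the costs of all kicks first. The total is bounded by a Riemann sum of one nonnegative function. This function can fall quickly but can only rise slowly, which is enough to compare the sum with the integral.

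\subsection{Related work}

\paragraph{Stationarity of samplers.}
Averaged Fisher bounds were introduced for Langevin Monte Carlo by \citet{bala}, using the interpolation method of \citet{vw} and inequality \eqref{eq:dual}, which is due to \citet{chewi}. Our overdamped proof follows their scheme. The closest work is CJW. The theorems reproved here, the splitting into kick and diffusion, the twin chain, and the velocity bound \eqref{eq:velocity} are theirs. We know of no other proof of their two stationarity theorems.

\paragraph{Discretization of diffusion models.}
\citet{llt} and \citet{yw} applied the interpolation method to reverse diffusions under a log-Sobolev inequality. Comparing scores at rescaled points is an idea of \citet{cll}, who use it in mean square under the exact process. We need a pointwise version, which we obtain from the second-order form of Tweedie's formula \citep[see][]{efron}.

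\paragraph{Fisher dissipation and hypocoercivity.}
Lemma~\ref{lem:basic} is a standard computation of Bakry--\'Emery type \citep{bgl}. Related identities appear in \citet{fj}, \citet{wibisono} and CJW. Twisted Fisher divergences come from \citet{villani}, and \citet{monmarche} uses a rank-one twist like our form $P$ in Appendix~\ref{app:ud}. The coordinates in the proof of Theorem~\ref{thm:decay}(ii) are dual to those of \citet{drd}.

\subsection{Contributions and paper organization}

\paragraph{Two short proofs.}
Theorem~\ref{thm:od} treats the overdamped sampler with no moment assumption, and Corollary~\ref{cor:od} recovers the statement of CJW. Theorem~\ref{thm:ud} contains their critically damped theorem and extends it to larger steps. We prove every estimate that we use.

\paragraph{Organization.}
Section~\ref{sec:setting} states the shared lemma. Section~\ref{sec:decay} records that it also yields the contraction theorems of CJW; the later sections do not depend on this. Sections~\ref{sec:od} and~\ref{sec:ud} state the results for the two samplers. The proofs follow in the same order in Appendices~\ref{app:setting}--\ref{app:ud}.

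\section{Setting: two laws and their relative score}
\label{sec:setting}

\paragraph{Forward and reverse flows.}
Fix a constant symmetric matrix $G\succeq0$. We say that a curve of densities $\mu_t$ \emph{has drift} $\beta_t$ if
\begin{equation}
 \partial_t\mu_t=-\nabla\cdot(\mu_t\beta_t)+\nabla\cdot(G\nabla\mu_t).
 \label{eq:fp}
\end{equation}
This is the Fokker--Planck equation of $\dd Y_t=\beta_t(Y_t)\dd t+\sqrt{2G}\dd W_t$. The forward marginals $\rho_t$ start at the data law $\rho_0$ and have drift $b_{\rm fwd}$. The two models are
\begin{align*}
 \text{overdamped, on }\R^d:&\quad b_{\rm fwd}(x)=-\nabla U(x), & G&=\Id,\\
 \text{underdamped, on }\R^{2d}:&\quad b_{\rm fwd}(x,v)=(\xi v,\,-\nabla U(x)-\gamma\xi v), & G&=\operatorname{diag}(0,\gamma\Id),
\end{align*}
with $\gamma,\xi>0$. By \eqref{eq:fp}, the reverse marginals $q_t=\rho_{T-t}$ have drift $-b_{\rm fwd}+2G\nabla\log q_t$. The samplers use exact scores on a grid $0=t_0<\dots<t_N=T$. We put $h_i=t_{i+1}-t_i$ and $h=\max_ih_i$.

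\paragraph{Divergences and conventions.}
The \emph{relative score} of $p$ and $q$ is $g=\nabla\log(p/q)$. For symmetric $P\succeq0$ write $\|y\|_P^2=\ip y{Py}$ and $\F_P(p\,\|\,q)=\E_p\|g\|_P^2$. Jacobians are $(\nabla b)_{jk}=\partial_kb_j$, and $\lesssim$ hides a universal constant.

We adopt the standing regularity convention of CJW. Densities are positive and smooth, the integrals written are finite, and we may differentiate under the integral sign and integrate by parts without boundary terms.

\begin{lemma}[Dissipation]
\label{lem:basic}
Let $p_t$ and $q_t$ be any curves with the same $G$ and with drifts $\beta^p_t$ and $\beta^q_t$. Then
\begin{equation}
 \ddt\KL(p_t\,\|\,q_t)=-\F_G(p_t\,\|\,q_t)+\E_{p_t}\ip{g_t}{\beta^p_t-\beta^q_t}.
 \label{eq:kl}
\end{equation}
If both drifts equal $\beta_t$, then for every constant $P\succeq0$,
\begin{equation}
 \ddt\F_P(p_t\,\|\,q_t)\le2\,\E_{p_t}\ip{Pg_t}{(\nabla b_t)^\top g_t},
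 \qquad b_t:=2G\nabla\log q_t-\beta_t .
 \label{eq:fisher}
\end{equation}
\end{lemma}

\section{Fisher contraction of the exact flows}
\label{sec:decay}

Let $p_t$ follow the exact reverse drift from an arbitrary law $p_0$. Then $b_t=b_{\rm fwd}$ in \eqref{eq:fisher}, so the data law drops out of the coefficient.

\begin{theorem}[CJW, Theorems 3.2 and 3.4]
\label{thm:decay}
\textup{(i)} In the overdamped model, if $\nabla^2U\succeq m\Id$ with $m\ge0$, then $\F(p_t\,\|\,q_t)\le e^{-2mt}\F(p_0\,\|\,q_0)$.

\textup{(ii)} In the underdamped model, if $m\Id\preceq\nabla^2U\preceq L\Id$ with $0<m\le L<\gamma^2\xi$, then $\F_{P_\gamma}(p_t\,\|\,q_t)\le e^{-2\kappa t}\F_{P_\gamma}(p_0\,\|\,q_0)$, where
\[
 P_\gamma=\begin{pmatrix}1&-\gamma/2\\-\gamma/2&\gamma^2/2\end{pmatrix}\otimes\Id,
 \qquad \kappa=\min\{m/\gamma,\ \gamma\xi-L/\gamma\}.
\]
\end{theorem}

\section{Averaged stationarity of the overdamped sampler}
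\label{sec:od}

Take $U(x)=\frac12\|x\|^2$ and write $s_t=\nabla\log q_t$. On $[t_i,t_{i+1}]$ the sampler solves $\dd X_t=\{X_t+2s_{t_i}(X_{t_i})\}\dd t+\sqrt2\dd W_t$. With $\tau=t-t_i$, this gives
\begin{equation}
 X_t=e^\tau X_{t_i}+2(e^\tau-1)s_{t_i}(X_{t_i})+\sqrt{e^{2\tau}-1}\,\zeta,
 \qquad\zeta\sim N(0,\Id).
 \label{eq:step}
\end{equation}
Let $\hp_t$ be the law of $X_t$.

\begin{assumption}[Lipschitz scores and finite initial entropy]
\label{ass:od}
Each $s_t$, $0\le t\le T$, is $L_s$-Lipschitz, and $H_0:=\KL(\hp_0\,\|\,q_0)<\infty$.
\end{assumption}

\begin{theorem}[Overdamped stationarity without moments]
\label{thm:od}
There is a universal constant $K$ such that, under Assumption~\ref{ass:od} and for $h\le1/(24(1+L_s))$,
\[
 \KL(\hp_t\,\|\,q_t)+\frac16\int_0^t\F(\hp_r\,\|\,q_r)\dd r
 \le H_0+Kt\,(L_s^2dh+L_sdh^2),\qquad0\le t\le T.
\]
\end{theorem}

\begin{corollary}[CJW, Theorem 4.5]
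\label{cor:od}
Let Assumption~\ref{ass:od} hold, and let $M:=\E_{\rho_0}e^{\lambda\|Y\|^2/d}<\infty$ for some $\lambda>0$. Put
\[
 \mathcal M=\frac{d\,(H_0+\log M+d)}{\min\{\lambda,d/4\}},
 \qquad
 \mathcal E=L_s^2dh+L_s^2(1+L_s)^2\mathcal Mh^2 .
\]
There is a universal $c>0$ such that, if $h\le c/(1+L_s)$ and $T\mathcal E\le cd$, then
\[
 \sup_{0\le t\le T}\KL(\hp_t\,\|\,q_t)<H_0+d,
 \qquad
 \frac1T\int_0^T\F(\hp_t\,\|\,q_t)\dd t\lesssim\frac{H_0}T+\mathcal E .
\]
\end{corollary}

\begin{remark}[Role of the extra hypotheses]
The moment $M$ is used only to put the bound in the form given by CJW. The condition $T\mathcal E\le cd$ is used only for the entropy bound.
\end{remark}

\section{Averaged stationarity of the critically damped sampler}
\label{sec:ud}

\subsection{The integrator and its twin}

Take the underdamped model with $U(x)=\frac12\|x\|^2$, $\gamma=2$ and $\xi=1$. Set
\[
 C=\begin{pmatrix}0&-\Id\\\Id&2\Id\end{pmatrix},\qquad
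 E=\begin{pmatrix}0\\\Id\end{pmatrix},\qquad
 s_i=\nabla_v\log q_{t_i}.
\]
From the point $z=(x,v)$, step $i$ runs $\dd Y=\{CY+4Es_i(z)\}\dd t+2E\dd W$ for time $h_i$. By variation of constants, its output is $e^{h_iC}\Psi_i(z)+2\int_0^{h_i}e^{(h_i-r)C}E\dd W_r$, where
\[
 \Psi_i(z)=z+B_is_i(z),\qquad B_i=4\int_0^{h_i}e^{-rC}E\dd r .
\]
The step is therefore the \emph{kick} $\Psi_i$ followed by a \emph{leg} of the linear diffusion $\dd Y=CY\dd t+2E\dd W$. Let $\mathcal R_\tau$ denote the action of this diffusion on laws. The sampler starts from $\hp_0$ and its \emph{twin} from $\hq_0=q_0$. For $0\le\tau\le h_i$ define
\[
 \hp_{i,\tau}=\mathcal R_\tau\big((\Psi_i)_\#\hp_i\big),\quad
 \hq_{i,\tau}=\mathcal R_\tau\big((\Psi_i)_\#\hq_i\big),\qquad
 \hp_{i+1}=\hp_{i,h_i},\quad\hq_{i+1}=\hq_{i,h_i}.
\]

\subsection{Assumptions and the theorem}

\begin{assumption}[Smoothness and finite initial divergences]
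\label{ass:ud}
There is $\Lambda\ge1$ with $\|\nabla s_i(z)\|_\op\le\Lambda$ and $\|\nabla_z\nabla_v\log\hq_{i,\tau}(z)\|_\op\le\Lambda$ for all $i$, $z$ and $\tau\in(0,h_i]$. Moreover $H_0:=\KL(\hp_0\,\|\,q_0)$ and $F_0:=\F(\hp_0\,\|\,q_0)$ are finite.
\end{assumption}

This combines Assumptions~5.1--5.3 of CJW, with their $\Lambda=\max\{1,L_{\rm map},L_{\rm ref}\}$.

\begin{theorem}[Critically damped stationarity]
\label{thm:ud}
Under Assumption~\ref{ass:ud}, if $h\le1/(64\Lambda)$, then
\[
 \frac1T\sum_{i=0}^{N-1}\int_0^{h_i}\F(\hp_{i,\tau}\,\|\,\hq_{i,\tau})\dd\tau
 \lesssim\frac{\Lambda^2H_0+(1+\Lambda^2h)F_0}T .
\]
In particular, if $h\le1/(64\Lambda^2)$, the left side is $\lesssim(\Lambda^2H_0+F_0)/T$, which is Theorem~5.5 of CJW.
\end{theorem}

\begin{remark}[Constants]
We have not optimized the universal constant. It is larger than the one that can be read from the proof in CJW.
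\end{remark}

\section{Conclusion}

Both stationarity bounds follow from Lemma~\ref{lem:basic} by absorbing the effect of discretization into the quantity being estimated. The overdamped bound needs only Lipschitz scores and finite initial entropy. The critically damped bound, like that of CJW, compares the sampler with its twin and assumes a Hessian bound for the twin. We do not address their question of a comparison with the exact reverse marginals.

\appendix

\section{Proofs for Section~\ref{sec:setting}}
\label{app:setting}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Drop the subscript $t$ and put $f=p/q$, so that $q\nabla f=pg$. By \eqref{eq:fp} and integration by parts,
\[
 \ddt\KL(p\,\|\,q)=\int\log f\;\partial_tp-\int f\,\partial_tq
 =\E_p\ip g{\beta^p-G\nabla\log p}-\E_p\ip g{\beta^q-G\nabla\log q}.
\]
This is \eqref{eq:kl}.

Now let the drifts agree, and set $\mathcal L=\tr(G\nabla^2)+b\cdot\nabla$. Substituting $p=fq$ in \eqref{eq:fp} gives $\partial_tf=\mathcal Lf$. Hence the vector $V=(f,\nabla f)$ satisfies $(\partial_t-\mathcal L)V=(0,(\nabla b)^\top\nabla f)$. The function $\Phi(a,y)=\|y\|_P^2/a$ is convex on $\{a>0\}$, so the chain rule gives
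\[
 (\partial_t-\mathcal L)\Phi(V)
 =\nabla\Phi(V)\cdot(\partial_t-\mathcal L)V-\tr\big(\nabla^2\Phi(V)\,\nabla V\,G\,\nabla V^\top\big)
 \le2f\ip{Pg}{(\nabla b)^\top g}.
\]
Equation \eqref{eq:fp} for $q$ can be written as $\partial_tq=\nabla\cdot(qb)-\nabla\cdot(G\nabla q)=-\mathcal L^*q$. Therefore
\[
 \ddt\F_P(p\,\|\,q)=\ddt\int q\,\Phi(V)=\int q\,(\partial_t-\mathcal L)\Phi(V)
 \le2\,\E_p\ip{Pg}{(\nabla b)^\top g}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:decay}: contraction}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
We use \eqref{eq:fisher} with $b=b_{\rm fwd}$, followed by Gronwall's inequality. For (i), take $P=\Id$ and note that $\nabla b=-\nabla^2U$. For (ii), put $y=g_x-\gamma g_v$. Then
\[
 2\|g\|_{P_\gamma}^2=\|g_x\|^2+\|y\|^2,\qquad
 2P_\gamma g=(g_x+y,\,-\gamma y),\qquad
 (\nabla b)^\top g=\big(-\tfrac1\gamma(\nabla^2U)(g_x-y),\ \xi y\big).
\]
Since $\nabla^2U$ is symmetric, the cross terms cancel, and
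\[
 2\ip{P_\gamma g}{(\nabla b)^\top g}
 =-\tfrac1\gamma\ip{g_x}{\nabla^2U\,g_x}+\tfrac1\gamma\ip y{\nabla^2U\,y}-\gamma\xi\|y\|^2
 \le-2\kappa\|g\|_{P_\gamma}^2 .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:od}: the overdamped sampler}

Throughout this appendix, Assumption~\ref{ass:od} holds, $(1+L_s)h\le\frac1{24}$, and $t=t_i+\tau$ with $0<\tau\le h_i$. In particular $e^\tau\le1.05$.

\begin{lemma}[Scores along the linear flow]
\label{lem:score}
For every $x\in\R^d$,
\[
 \|e^{-\tau}s_{t_i}(x)-s_t(e^\tau x)\|\le2L_s\sqrt{dh}+3L_sh\|s_{t_i}(x)\|.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $N(0,\sigma^2\Id)$, where $\sigma^2=1-e^{-2\tau}\le2h$. The forward transition over time $\tau$ gives
\[
 q_{t_i}(x)=\int q_t(y)\,\varphi(x-e^{-\tau}y)\dd y .
\]
Fix $x$, and let $Y$ have density proportional to the integrand. Taking the gradient in $x$ and integrating by parts in $y$ gives $e^{-\tau}s_{t_i}(x)=\E s_t(Y)$. Taking the Laplacian in $x$, with $\sigma^4\Delta\varphi(z)=(\|z\|^2-\sigma^2d)\varphi(z)$, gives
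\[
 \E\|x-e^{-\tau}Y\|^2=\sigma^2d+\sigma^4\,\frac{\Delta q_{t_i}(x)}{q_{t_i}(x)}
 \le3dh+4h^2\|s_{t_i}(x)\|^2 .
\]
Here we used $\Delta q_{t_i}/q_{t_i}=\nabla\cdot s_{t_i}+\|s_{t_i}\|^2$ and $\nabla\cdot s_{t_i}\le L_sd$. Thus
\[
 \|\E s_t(Y)-s_t(e^\tau x)\|\le L_se^\tau\,\E\|x-e^{-\tau}Y\|
 \le1.05\,L_s\big(\sqrt{3dh}+2h\|s_{t_i}(x)\|\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:od}]
Write $\F=\F(\hp_t\,\|\,q_t)$, $S=s_{t_i}(X_{t_i})$ and $D=\|S-s_t(X_t)\|$. By It\^o's formula and conditioning on $X_t$, the curve $\hp_t$ has drift $x+2\E[S\mid X_t=x]$. The curve $q_t$ has drift $x+2s_t(x)$. So \eqref{eq:kl} gives
\begin{equation}
 \ddt\KL(\hp_t\,\|\,q_t)=-\F+2\,\E\ip{g_t(X_t)}{S-s_t(X_t)}\le-\F+2\sqrt{\F}\,\sqrt{\E D^2}.
 \label{eq:od-kl}
\end{equation}

To bound $D$, pass from $S$ to $s_t(X_t)$ through $e^{-\tau}S$ and $s_t(e^\tau X_{t_i})$. Lemma~\ref{lem:score} and \eqref{eq:step} give
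\begin{align*}
 D&\le h\|S\|+\big(2L_s\sqrt{dh}+3L_sh\|S\|\big)+L_s\big(3h\|S\|+2\sqrt h\,\|\zeta\|\big)\\
 &\le2L_s\sqrt h\,(\sqrt d+\|\zeta\|)+\varepsilon\|S\|,
 \qquad\varepsilon:=6(1+L_s)h\le\tfrac14 .
\end{align*}
Since $\|S\|\le D+\|s_t(X_t)\|$, it follows that
\begin{equation}
 \tfrac34D\le2L_s\sqrt h\,(\sqrt d+\|\zeta\|)+\varepsilon\|s_t(X_t)\|.
 \label{eq:D}
\end{equation}
Expanding the square in $\F$, dropping $\E_{\hp_t}\|\nabla\log\hp_t\|^2$ and integrating the cross term by parts, we find
\begin{equation}
 \F\ge\E_{\hp_t}\|s_t\|^2+2\,\E_{\hp_t}\nabla\cdot s_t\ge\E\|s_t(X_t)\|^2-2L_sd .
 \label{eq:dual}
\end{equation}
Taking $L^2$ norms in \eqref{eq:D} therefore yields
\[
 \sqrt{\E D^2}\le\tfrac13\sqrt\F+\eta,\qquad
 \eta:=\tfrac43\big(4L_s\sqrt{dh}+\varepsilon\sqrt{2L_sd}\big).
\]
The right side of \eqref{eq:od-kl} is then at most $-\frac13\F+2\eta\sqrt\F\le-\frac16\F+6\eta^2$. Since $L_sh\le1$, we have $\eta^2\lesssim L_s^2dh+L_sdh^2$. Integrating in time proves the theorem.
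\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:od}]
Let $Y\sim\rho_0=q_T$ have mean $\bar y$. By integration by parts and Jensen's inequality,
\[
 d=-\E\ip{Y-\bar y}{s_T(Y)-s_T(\bar y)}\le L_s\E\|Y\|^2\le L_s\frac d\lambda\log M\le L_s\mathcal M .
\]
Hence $L_s^2dh+L_sdh^2\le\mathcal E$. Both claims follow from Theorem~\ref{thm:od} with $c=\min\{\frac1{24},\frac1{2K}\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:ud}: the critically damped sampler}
\label{app:ud}

Throughout this appendix, Assumption~\ref{ass:ud} holds and $\Lambda h\le\frac1{64}$. For $g=(g_x,g_v)\in\R^{2d}$, put $u=g_x-g_v$ and $w=24\Lambda g_v$. Define two fixed quadratic forms by
\[
 \|g\|_P^2=\|u\|^2,\qquad\|g\|_Q^2=\|u\|^2+\|w\|^2 .
\]
For every $g$ they satisfy
\begin{equation}
 \|g\|_P^2\le2\|g\|^2,\qquad\tfrac12\|g\|^2\le\|g\|_Q^2\le578\Lambda^2\|g\|^2 .
 \label{eq:norms}
\end{equation}
For $t=t_i+\tau\in[t_i,t_{i+1})$, set
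\[
 \alpha(t)=\F_P(\hp_{i,\tau}\,\|\,\hq_{i,\tau}),\qquad
 \phi(t)=\F_Q(\hp_{i,\tau}\,\|\,\hq_{i,\tau}).
\]
Thus the values at $t_i$ are taken just after the kick. We write $\alpha(t_i^-)$ and $\phi(t_i^-)$ for the same divergences of the pair $(\hp_i,\hq_i)$, $0\le i\le N$.

\begin{lemma}[Legs and kicks]
\label{lem:local}
On each leg,
\begin{equation}
 \alpha'\le-2\alpha+\tfrac12\phi,\qquad\phi'\le33\Lambda\phi .
 \label{eq:leg}
\end{equation}
Each kick preserves relative entropy, and
\begin{equation}
 \alpha(t_i)-\alpha(t_i^-)\le\tfrac12h_i\phi(t_i),\qquad
 \phi(t_i)-\phi(t_i^-)\le9\Lambda h_i\phi(t_i).
 \label{eq:kick}
\end{equation}
\end{lemma}

\begin{proof}
One estimate serves for both parts. Suppose that $\delta\in\R^{2d}$ satisfies $\|\delta\|\le\frac16\|w\|+\frac1{32}\|u\|$. Then $\|\delta\|^2\le\frac1{32}\|g\|_Q^2$ by Cauchy--Schwarz. By \eqref{eq:norms}, $\|\delta\|_P\le\frac14\|g\|_Q$ and $\|\delta\|_Q\le\frac{17}4\Lambda\|g\|_Q$. Hence
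\begin{equation}
 2\ip{Pg}\delta\le\tfrac12\|g\|_Q^2,\qquad2\ip{Qg}\delta\le9\Lambda\|g\|_Q^2 .
 \label{eq:perturb}
\end{equation}

\emph{Legs.} Apply \eqref{eq:fisher} with $G=2EE^\top$ and $\beta(z)=Cz$, so that $b=4E\nabla_v\log\hq_{i,\tau}-Cz$. By Assumption~\ref{ass:ud},
\[
 (\nabla b)^\top g=y+\delta,\qquad
 y:=-C^\top g=(-g_v,\,g_x-2g_v),\qquad
 \|\delta\|\le4\Lambda\|g_v\|=\tfrac16\|w\|.
\]
Since $y_x-y_v=-u$ and $y_v=u-g_v$,
\[
 2\ip{Pg}y=-2\|u\|^2,\qquad
 2\ip{Qg}y=-2\|u\|^2-2\|w\|^2+48\Lambda\ip uw\le24\Lambda\|g\|_Q^2 .
\]
Adding \eqref{eq:perturb} and taking expectations gives \eqref{eq:leg}.

\emph{Kicks.} As $(C-I_{2d})^2=0$, we have $e^{-rC}E=e^{-r}\binom{r\Id}{(1-r)\Id}$. Thus, for every $g$,
\begin{equation}
 \|B_i^\top g\|=\Big\|4\int_0^{h_i}e^{-r}(g_v+ru)\dd r\Big\|\le4h_i\|g_v\|+2h_i^2\|u\|.
 \label{eq:B}
\end{equation}
In particular $B_is_i$ has Lipschitz constant at most $5\Lambda h<1$, so $\Psi_i$ is a diffeomorphism. Its Jacobian cancels in the ratio of the two pushforwards:
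\[
 (\hp_{i,0}/\hq_{i,0})\circ\Psi_i=\hp_i/\hq_i .
\]
Relative entropy is therefore preserved. Let $g^-$ be the relative score before the kick, at $z$, and let $g$ be the relative score after it, at $\Psi_i(z)$. The chain rule gives $g^-=g+(\nabla s_i)^\top B_i^\top g$. By \eqref{eq:B},
\[
 g-g^-=h_i\delta,\qquad
 \|\delta\|\le4\Lambda\|g_v\|+2\Lambda h\|u\|\le\tfrac16\|w\|+\tfrac1{32}\|u\|.
\]
By convexity, $\|g\|_P^2-\|g^-\|_P^2\le2h_i\ip{Pg}\delta$, and likewise for $Q$. Applying \eqref{eq:perturb} and averaging over $z\sim\hp_i$ gives \eqref{eq:kick}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ud}]
Consider the integral of $\phi$ and its left Riemann sum,
\[
 \mathcal I=\int_0^T\phi\dd t,\qquad\mathcal S=\sum_{i=0}^{N-1}h_i\phi(t_i).
\]
By \eqref{eq:norms}, the left side of the theorem is at most $2\mathcal I/T$.

\emph{Step 1: the Riemann sum.} Let $D_i=\int_{t_i}^{t_{i+1}}\max\{-\phi',0\}\dd t$ be the total decrease of $\phi$ on leg $i$. Then $\phi(t_i)\le\phi(t)+D_i$ throughout that leg, so $\mathcal S\le\mathcal I+h\sum_iD_i$. The total decrease of a nonnegative function is at most its initial value plus its total increase. By \eqref{eq:leg} and \eqref{eq:kick}, this gives
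\[
 \sum_iD_i\le\phi(0^-)+33\Lambda\mathcal I+9\Lambda\mathcal S .
\]
Since $\Lambda h\le\frac1{64}$, we obtain $\frac{55}{64}\mathcal S\le\frac{97}{64}\mathcal I+h\phi(0^-)$, and so
\begin{equation}
 \mathcal S\le2\mathcal I+2h\phi(0^-).
 \label{eq:riemann}
\end{equation}

\emph{Step 2: the component $u$.} Sum the inequalities for $\alpha$ in \eqref{eq:leg} and \eqref{eq:kick} over all legs and kicks. Using $\alpha(T^-)\ge0$ and then \eqref{eq:riemann},
\begin{equation}
 2\int_0^T\alpha\dd t\le\alpha(0^-)+\tfrac12\mathcal I+\tfrac12\mathcal S
 \le\alpha(0^-)+h\phi(0^-)+\tfrac32\mathcal I .
 \label{eq:position}
\end{equation}

\emph{Step 3: the component $w$.} By \eqref{eq:kl}, relative entropy decreases on each leg at rate $2\E\|g_v\|^2$. The kicks preserve it. Since $\phi-\alpha=576\Lambda^2\E\|g_v\|^2$,
\begin{equation}
 2\int_0^T(\phi-\alpha)\dd t\le576\Lambda^2H_0 .
 \label{eq:velocity}
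\end{equation}

Adding \eqref{eq:position} and \eqref{eq:velocity}, subtracting $\frac32\mathcal I$, and using \eqref{eq:norms} for the initial terms, we conclude that
\[
 \tfrac12\mathcal I\le576\Lambda^2H_0+\alpha(0^-)+h\phi(0^-)
 \le576\Lambda^2H_0+(2+578\Lambda^2h)F_0 .\qedhere
\]
\end{proof}

\end{document}
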